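\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tX}{\tilde X}
\newcommand{\tC}{\tilde C}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{On the optimal size of resolution coresets for constrained clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.}
A resolution coreset is a coarser copy of a voxel image on which weight-constrained least-squares clustering can be solved with relative error $\epsilon$. For $k$ clusters in dimension $d$, Fiedler, Gritzmann and Klemm showed that $\mathcal O(k^d\epsilon^{-2d/3})$ voxels suffice, and asked whether the factor $k^d$ can be lowered. We prove that, in every fixed dimension, the worst-case size of a smallest resolution coreset is
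\[
\Theta\bigl(k\,\epsilon^{-d/2}+k^{2/3}\epsilon^{-2d/3}\bigr).
\]
The upper bound extends to anisotropic clustering, where the previous guarantee lost the eigenvalue ratio of the norms as a factor in the cost. For fixed accuracy we also find the optimal exponent with which this ratio enters the size. Finally, a grid that is refined towards the boundary of the image removes the second term.
\end{quote}

\section{Introduction}\label{sec:intro}

Clustering with prescribed cluster weights is a standard tool for describing polycrystalline materials. The voxels of a sample are distributed among grains of known volumes, and an optimal distribution yields a representation of the sample by a generalized power diagram, see \cite{ABGLP,AFGK,BFRSB}. The underlying linear program has a variable for each pair of a voxel and a grain. It is therefore important to know how few voxels one can work with.

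Coresets give a precise meaning to this question. General constructions for constrained clustering are available, both geometric \cite{FG} and based on sampling \cite{BCJ,PSSW,PSS}, but their output is no longer an image. Fiedler, Gritzmann and Klemm \cite{FGK} therefore introduced \emph{resolution coresets}, which are uniform grids again. They proved that $\mathcal O(k/\epsilon^{2/3})$ grid points per axis are enough in the Euclidean case. Among the problems they left open are a better dependence on $k$ and the analysis of nonuniform tilings.

Here we determine the required resolution up to a constant factor. The number of voxels needed is linear in $k$ in every dimension, and there are two regimes, separated by $\epsilon=k^{-2/d}$. Our argument also works when each cluster has its own ellipsoidal norm, and for nonuniform Cartesian grids.

Section~\ref{sec:results} fixes the notation, reviews the known bounds and states the results. Section~\ref{sec:basics} collects basic facts. The upper bound is proved in Sections~\ref{sec:line} and~\ref{sec:general}, and the lower bound in Section~\ref{sec:lower}. Sections~\ref{sec:aniso} and~\ref{sec:graded} treat strong anisotropy and nonuniform grids, and Section~\ref{sec:final} lists what remains open.

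\section{Setting, notation, and main results}\label{sec:results}

We use the model of \cite{FGK}, which we recall first. Throughout, $\N=\{1,2,\dots\}$, $[k]=\{1,\dots,k\}$, $k\ge2$ and $\epsilon\in(0,1/2]$. Constants in asymptotic notation depend on $d$ only.

\subsubsection*{Resolution}

For $\rho\in\N$ let $X(\rho)=\{(j-\frac12)2^{-\rho}: j\in[2^\rho]\}$. For a \emph{resolution} $\bm\rho\in\N^d$, the voxel centers of $[0,1]^d$ form the set
\[
X(\bm\rho)=X(\rho_1)\times\dots\times X(\rho_d).
\]
Its points always carry equal weights of sum $1$. We fix a benchmark resolution $\bm\rho$ and write
\[
X=X(\bm\rho),\qquad n=|X|,\qquad \nu=1/n,\qquad \eta_t=2^{-\rho_t}\quad(t\in[d]).
\]

\subsubsection*{Weight-constrained clustering}

Let $\K=(\kappa_1,\dots,\kappa_k)$ be cluster weights in $\nu\N$ with sum $1$. A \emph{clustering} of a finite set $Y\subset\R^d$ with weights $\omega_y$ is an array $C=(\xi_{iy})$ of nonnegative numbers such that
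\[
\sum_{i=1}^k\xi_{iy}=1\quad(y\in Y),\qquad \sum_{y\in Y}\omega_y\xi_{iy}=\kappa_i\quad(i\in[k]).
\]
Let $\A=(A_1,\dots,A_k)$ be symmetric positive definite matrices, and $\norm{x}_A^2=x^TAx$. For distinct \emph{sites} $S=(s_1,\dots,s_k)$ in $\R^d$ put
\[
\cost_\A(Y,C,S)=\sum_{i=1}^k\sum_{y\in Y}\omega_y\xi_{iy}\norm{y-s_i}_{A_i}^2,\qquad
\cost_\A(Y,S)=\min_C\cost_\A(Y,C,S).
\]
In the \emph{Euclidean case} every $A_i$ is the unit matrix $E$, and the subscript is omitted. We call $\A$ \emph{$\chi$-bounded} if the largest eigenvalue occurring in $\A$ is at most $\chi$ times the smallest. The Euclidean case has $\chi=1$.

\subsubsection*{Coresets}

Let $\delta\ge1$. Following \cite{FG,FGK}, a weighted set $\tX$ is an \emph{$(\epsilon,\delta)$-coreset} if there are a map $g$ from the clusterings of $\tX$ to those of $X$, the \emph{extension}, and \emph{offsets} with $0\le\Delta^+\le\delta\Delta^-$, such that
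\begin{align}
(1-\epsilon)\cost_\A(X,g(\tC),S)&\le\cost_\A(\tX,\tC,S)+\Delta^+,\tag{a}\label{a}\\
\cost_\A(\tX,S)+\Delta^-&\le(1+\epsilon)\cost_\A(X,S)\tag{b}\label{b}
\end{align}
for all $S$ and all clusterings $\tC$ of $\tX$. It is an \emph{$\epsilon$-coreset} if this holds with $\Delta^+=\Delta^-$.

For arbitrary data, Fiedler and Gritzmann \cite{FG}, building on \cite{HK}, obtained $(\epsilon,\chi)$-coresets of size $\mathcal O(k^2/\epsilon^{d+1})$. In the Euclidean case there is also a line of work on weighted samples that preserve the optimal cost for all sites and cluster weights \cite{BCJ,PSSW,PSS}. Its most recent bounds, due to Prabhu, Schwiegelshohn and Shyam \cite{PSS}, are $k\epsilon^{-2}\min\{k,\epsilon^{-2}\}$ in arbitrary dimension and $k\epsilon^{-2}$ in fixed dimension, both up to logarithmic factors.

\subsubsection*{Resolution coresets}

A coreset of the form $\tX=X(\bm\tau)$ with $\bm\tau\le\bm\rho$ is a \emph{resolution coreset}. To our knowledge the following bound has not been improved so far.

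\begin{proposition}[{\cite[Thm.~1]{FGK}}]\label{prop:old}
In the Euclidean case there is always an $\epsilon$-resolution coreset of size at most $\bigl(2^{8/3}k/\epsilon^{2/3}\bigr)^d$.
\end{proposition}

For $\chi$-bounded $\A$, \cite[Thm.~2]{FGK} solves the Euclidean problem on such a coreset and obtains an approximation ratio of $(1+\epsilon)\chi$.

\subsubsection*{Main results}

The number of grid points needed per axis is governed by
\[
\Lambda(k,\epsilon,\chi)=\max\left\{\frac{k^{1/d}\chi^{1/2}}{\epsilon^{1/2}},\ \frac{k^{2/(3d)}\chi^{1/3}}{\epsilon^{2/3}}\right\}.
\]

\begin{theorem}\label{thm:upper}
Let $\bm\rho\in\N^d$, $\chi\ge1$ and $\Lambda=\Lambda(k,\epsilon,\chi)$. There is a resolution $\bm\tau\le\bm\rho$ with
\[
|X(\bm\tau)|\le(8\Lambda)^d=8^d\max\left\{\frac{k\,\chi^{d/2}}{\epsilon^{d/2}},\ \frac{k^{2/3}\chi^{d/3}}{\epsilon^{2d/3}}\right\}
\]
such that $X(\bm\tau)$ is an $\epsilon$-resolution coreset for every $\K$ and every $\chi$-bounded $\A$.
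\end{theorem}

Consider the Euclidean case. For $d\ge2$ this bound is smaller than that of Proposition~\ref{prop:old} for all $k$ and $\epsilon$, constants included. For $d=3$ the two bounds are
\[
256\,\frac{k^3}{\epsilon^2}\quad\text{(Proposition~\ref{prop:old})},\qquad
512\max\left\{\frac{k}{\epsilon^{3/2}},\frac{k^{2/3}}{\epsilon^2}\right\}\quad\text{(Theorem~\ref{thm:upper})}.
\]
With the values $k=100$ and $\epsilon=10^{-3}$ considered in \cite{FGK}, the gain exceeds $2\cdot10^4$. For images of dimension $d\le3$, Theorem~\ref{thm:upper} also improves on the order $k\epsilon^{-2}$ of the general sampling bound.

The extension simply copies the assignment of a coarse voxel to the fine voxels in it, and we prove \eqref{a} without the factor $1-\epsilon$. Hence an $\alpha$-approximate clustering of the coreset extends to a $(1+\epsilon)\alpha$-approximate clustering of $X$. The anisotropy thus affects the size of the coreset but no longer the approximation ratio.

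The dependence on $k$ and $\epsilon$ is optimal, whatever extension and offsets are used, and even if the axes are given different resolutions.

\begin{theorem}\label{thm:lower}
Let $\Lambda=\Lambda(k,\epsilon,1)$ and $2^{\rho_t}\ge8\Lambda$ for all $t\in[d]$. There are cluster weights $\K$ such that, in the Euclidean case and for every $\delta\ge1$, each $(\epsilon,\delta)$-resolution coreset $\tX$ satisfies
\[
|\tX|\ge\Bigl(\frac{\Lambda}{3}\Bigr)^d\quad\text{if }k\ge4^d,\qquad\qquad
|\tX|\ge\Bigl(\frac{\Lambda}{32d}\Bigr)^d\quad\text{if }2\le k<4^d.
\]
\end{theorem}

Together, the two theorems give the order stated in the abstract. At the price of a larger constant, the exponent of $\chi$ in the first term can be lowered to its optimal value.

\begin{theorem}\label{thm:aniso}
Let $\gamma=\frac{d+1}{d+2}$.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:upper} also holds with the bound $(24d\,\Lambda^*)^d$, where
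\[
\Lambda^*=\max\left\{\frac{k^{1/d}\chi^{\gamma/2}}{\epsilon^{1/2}},\ \frac{k^{2/(3d)}\chi^{1/3}}{\epsilon^{2/3}}\right\}.
\]
\item[(ii)] Let $k\ge4^d$, $1\le\chi\le k^{2+4/d}$, and $2^{\rho_t}\ge k^{1/d}\chi^{\gamma/2}$ for all $t$. There are $\K$ and a $\chi$-bounded $\A$ for which every $(\epsilon,\delta)$-resolution coreset has size $\Omega(k\chi^{\gamma d/2})$.
\end{enumerate}
\end{theorem}

For fixed $\epsilon$ and $\chi$ in this range, the worst-case size is therefore of order $k\chi^{3/4}$ in the plane and $k\chi^{6/5}$ in space.

The second term of $\Lambda$ originates at the boundary of the cube. It can be avoided by a \emph{Cartesian coreset}. By this we mean a coreset obtained by cutting each $X(\rho_t)$ into \emph{runs} of consecutive points, not necessarily of equal length, and moving the weight of each product of runs to its centroid.

\begin{theorem}\label{thm:graded}
For all $\bm\rho\in\N^d$ and $\chi\ge1$ there is a weighted set of size at most $11^d\,k\,(\chi/\epsilon)^{d/2}$ which is a Cartesian $\epsilon$-coreset for every $\K$ and every $\chi$-bounded $\A$.
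\end{theorem}

\section{Some basics for the upper bounds}\label{sec:basics}

A common scaling of the matrices does not affect the coreset property. In all proofs of upper bounds we therefore assume that the eigenvalues of the $A_i$ lie in $[1,\chi]$.

\subsubsection*{Structure of the proof of Theorem~\ref{thm:upper}}

From \cite{FG,FGK} we take the merging of batches into centroids and the associated extension, and from \cite{FGK} the idea of working along axis-parallel lines. The proof in \cite{FGK} compares error and cost on each line separately and allows for $k$ clusters on every line. This is the source of the factor $k^d$. We instead bound the error on a line by a summation by parts in which the number of clusters does not occur. The parameter $k$ enters only at the end, through a $d$-dimensional lower bound on the cost.

Related ideas are known in optimal transport. Jacobs and Phillips \cite{JP} use the cancellation of first-order terms at voxel centers to get additive error bounds for smooth densities. Replacing smoothness of a transport potential by integral bounds that follow from convexity is a device used, for instance, in \cite{Ber,CPT}. What we need here is a relative bound that is uniform over all sites, including those far outside the cube.

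\subsubsection*{Merging function}

Let each $X(\rho_t)$ be cut into runs. For $z\in X(\rho_t)$ let $p_t(z)$ be the centroid of its run, and set
\[
v_t(z)=p_t(z)-z,\qquad V_t=\eta_t\sum_{z\in X(\rho_t)}v_t(z)^2,\qquad V=\sum_{t=1}^dV_t.
\]
For $x\in X$ put $p(x)=(p_t(x_t))_{t\in[d]}$ and $v(x)=p(x)-x$, so that $\nu\sum_x\norm{v(x)}_2^2=V$. Let $\tX=p(X)$, where $y\in\tX$ carries the weight of its \emph{batch} $p^{-1}(y)$. If all runs on axis $t$ have $2^{\rho_t-\tau_t}$ points, then $\tX=X(\bm\tau)$. The extension $g$ maps $\tC=(\tilde\xi_{iy})$ to the clustering with $\xi_{ix}=\tilde\xi_{i,p(x)}$.

\begin{lemma}\label{lem:a}
For all $S$ and $\tC$,
\[
\cost_\A(X,g(\tC),S)-\cost_\A(\tX,\tC,S)\le\chi V.
\]
If $\tX=X(\bm\tau)$, the left side equals $\sum_t\bar a_tV_t$, where $\bar a_t=\sum_i\kappa_i(A_i)_{tt}$.
\end{lemma}

\begin{proof}
Write $x-s_i=(p(x)-s_i)-v(x)$ and expand. Since $v$ sums to zero on each batch, the left side is
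\[
\sum_{i=1}^k\sum_{y\in\tX}\tilde\xi_{iy}\,\nu\sum_{x\in p^{-1}(y)}\norm{v(x)}_{A_i}^2\le\chi V.
\]
If $\tX=X(\bm\tau)$, the mean of $v(x)v(x)^T$ over any batch is $\operatorname{diag}(V_1,\dots,V_d)$. The weight constraints then turn the sum into $\sum_i\kappa_i\sum_t(A_i)_{tt}V_t$.
\end{proof}

\subsubsection*{Optimal clusterings}

Fix $S$ and write $Q=\cost_\A(X,S)$. As $\kappa_i/\nu\in\N$, the clusterings of $X$ form a transportation polytope with integer vertices. So some optimal clustering assigns each $x\in X$ to a single cluster $i(x)$. We fix one and put
\[
A(x)=A_{i(x)},\qquad G(x)=A(x)\,(x-s_{i(x)}).
\]
From $y^TA_i^2y\le\chi\,y^TA_iy$ we get
\begin{equation}\label{eq:G}
\nu\sum_{x\in X}\norm{G(x)}_2^2\le\chi Q.
\end{equation}
The next lemma is a discrete form of the well-known monotonicity of optimal transport. Here $u_t$ is the $t$th unit vector.

\begin{lemma}\label{lem:swap}
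If $x$ and $x'=x+\eta_tu_t$ lie in $X$, then
\[
G_t(x')-G_t(x)\le\tfrac12\eta_t\bigl(A(x)_{tt}+A(x')_{tt}\bigr).
\]
\end{lemma}

\begin{proof}
Exchanging the clusters of $x$ and $x'$ preserves the cluster weights. It changes the cost by $\nu$ times
\[
\bigl(2\eta_tG_t(x)+\eta_t^2A(x)_{tt}\bigr)+\bigl(-2\eta_tG_t(x')+\eta_t^2A(x')_{tt}\bigr),
\]
and this is nonnegative by optimality.
\end{proof}

\subsubsection*{A lower bound for the cost}

Some axes of $X$ may be too coarse to be merged at all. To account for this, let
\[
n(m)=\prod_{t=1}^d\min\{m,2^{\rho_t}\}\qquad(m\in\N).
\]
The following is a lattice version of Shannon's lower bound in quantization, see \cite{GN}.

\begin{lemma}\label{lem:cost}
Let $m\in\N$, $h=1/m$, $\mu\ge4\sqrt2$ and $n(m)\ge k\mu^d$. Then $Q\ge d\,h^2\mu^2/35$.
\end{lemma}

\begin{proof}
Let $L=\mu/\sqrt\e-1>0$. An interval of length $r$ contains at most $1+r/\eta_t$ points of $X(\rho_t)$. We apply this to the superlevel sets of a Gaussian and integrate over the levels in $(0,1)$. For every $s\in\R$ this gives
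\[
\eta_t\sum_{z\in X(\rho_t)}\exp\Bigl(-\frac{\pi(z-s)^2}{L^2h^2}\Bigr)\le\eta_t+Lh\le(1+L)\max\{\eta_t,h\}.
\]
By Jensen's inequality and $\norm{\cdot}_{A_i}\ge\norm{\cdot}_2$,
\[
\exp\Bigl(-\frac{\pi Q}{L^2h^2}\Bigr)\le\sum_{i=1}^k\nu\sum_{x\in X}\exp\Bigl(-\frac{\pi\norm{x-s_i}_2^2}{L^2h^2}\Bigr)\le\frac{k(1+L)^d}{n(m)}\le\e^{-d/2}.
\]
Hence $Q\ge dh^2(\mu-\sqrt\e)^2/(2\pi\e)$. Finally, $(\mu-\sqrt\e)^2\ge\mu^2/2$ for $\mu\ge4\sqrt2$, and $4\pi\e<35$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: A single line}\label{sec:line}

In this section we consider one axis and omit the index $t$. Sums over $z$ range over $X(\rho)$, and the multiples of $\eta$ in $[0,1]$ are called \emph{nodes}.

\subsubsection*{Summation by parts}

The voxels of a run cover an interval $[\alpha,\beta]$. On it we define
\begin{equation}\label{eq:w}
w(y)=\tfrac12(y-\alpha)(\beta-y).
\end{equation}
This yields a continuous function on $[0,1]$ with $w(0)=w(1)=0$. For any function $f$ on $[0,1]$ write
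\[
\dot f(z)=\frac{f(z+\eta/2)-f(z-\eta/2)}{\eta}.
\]
As $w$ is quadratic on each voxel, $\dot w(z)=w'(z)=v(z)$.

A \emph{majorant} is a continuous, piecewise smooth function $W$ on $[0,1]$ with $W(0)=W(1)=0$ and $W\ge w$ at all nodes. With it we associate
\[
M=\eta\sum_{y\text{ node}}W(y),\qquad D=\eta\sum_z\dot W(z)^2\le\int_0^1W'(y)^2\,dy,
\]
where the inequality is Cauchy--Schwarz on each voxel. Further, let $U(z)\ge0$ be the mean of the values of $W-w$ at the two nodes $z\pm\eta/2$.

The next lemma replaces the oscillating function $v$ by $\dot W$, which can be much smaller.

\begin{lemma}\label{lem:line}
We have $\eta\sum_zU(z)=M-V$. Moreover, let $F,a:X(\rho)\to\R$ satisfy
\[
F(z+\eta)-F(z)\le\tfrac12\eta\bigl(a(z)+a(z+\eta)\bigr)
\]
whenever $z,z+\eta\in X(\rho)$. Then
\[
\sum_zF(z)v(z)\le\sum_zF(z)\dot W(z)+\sum_za(z)U(z).
\]
\end{lemma}

\begin{proof}
If $f(0)=f(1)=0$, summation by parts gives, for any $F$,
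\begin{equation}\label{eq:parts}
\eta\sum_zF(z)\dot f(z)=-\sum_yf(y)\bigl(F(y+\tfrac\eta2)-F(y-\tfrac\eta2)\bigr),
\end{equation}
where $y$ ranges over the nodes in $(0,1)$. First take $f=w$ and the identity in place of $F$. Since $z=p(z)-v(z)$ and $v$ sums to zero on each run, the left side is $-V$. Thus $\eta\sum_yw(y)=V$, and
\[
\eta\sum_zU(z)=\eta\sum_y(W-w)(y)=M-V.
\]
Now take $f=w-W$ in \eqref{eq:parts}. As $W-w\ge0$ at the nodes,
\[
\sum_zF(z)\bigl(v(z)-\dot W(z)\bigr)\le\sum_y(W-w)(y)\,\frac{a(y-\frac\eta2)+a(y+\frac\eta2)}2=\sum_za(z)U(z).\qedhere
\]
\end{proof}

\subsubsection*{A majorant for uniform runs}

\begin{lemma}\label{lem:uniform}
If every run covers an interval of length $h$, there is a majorant with
\[
M\le h^2/8,\qquad U\le h^2/8,\qquad D\le h^3/12.
\]
If every run is a single point, then $W=0$ is a majorant, and $v$, $U$, $M$, $D$ vanish.
\end{lemma}

\begin{proof}
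We have $0\le w\le h^2/8$, and the maximum is attained at $h/2$ and at $1-h/2$. Let $W=h^2/8$ between these two points and $W=w$ elsewhere. Then $0\le w\le W\le h^2/8$ and
\[
\int_0^1W'(y)^2\,dy=2\int_0^{h/2}\Bigl(\frac h2-y\Bigr)^2dy=\frac{h^3}{12}.
\]
In the second case $w$ vanishes at all nodes.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: The general case}\label{sec:general}

\subsubsection*{An additive error bound}

Let the runs be arbitrary, and choose a majorant $W_t$ on each axis, with associated $U_t$, $M_t$ and $D_t$. From now on, $M=\sum_tM_t$ and $D=\sum_tD_t$.

\begin{lemma}\label{lem:add}
For every $S$,
\begin{equation}\label{eq:fine}
\cost_\A(\tX,S)\le Q+\nu\sum_{x\in X}\Bigl(\norm{v(x)}_{A(x)}^2+2\sum_{t=1}^dA(x)_{tt}U_t(x_t)\Bigr)+2\sqrt{\chi DQ},
\end{equation}
and consequently
\begin{equation}\label{eq:add}
\cost_\A(\tX,S)+\chi V\le Q+2\chi M+2\sqrt{\chi DQ}.
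\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\xi_{iy}$ be the fraction of the points $x\in p^{-1}(y)$ with $i(x)=i$. This is a clustering of $\tX$, and its cost is
\[
\nu\sum_x\norm{p(x)-s_{i(x)}}_{A(x)}^2=Q+\nu\sum_x\norm{v(x)}_{A(x)}^2+2\nu\sum_{t=1}^d\sum_xG_t(x)v_t(x_t).
\]
By Lemma~\ref{lem:swap}, we may apply Lemma~\ref{lem:line} with $F=G_t$ and $a=A(\cdot)_{tt}$ on every grid line of direction $u_t$. Summing over these lines gives
\[
\sum_xG_t(x)v_t(x_t)\le\sum_xG_t(x)\dot W_t(x_t)+\sum_xA(x)_{tt}U_t(x_t).
\]
Since $\nu\sum_t\sum_x\dot W_t(x_t)^2=D$, the Cauchy--Schwarz inequality and \eqref{eq:G} yield
\[
\nu\sum_{t=1}^d\sum_xG_t(x)\dot W_t(x_t)\le\sqrt{\chi DQ}.
\]
This proves \eqref{eq:fine}. By $U_t\ge0$ and the first part of Lemma~\ref{lem:line}, the middle term of \eqref{eq:fine} is at most $\chi V+2\chi(M-V)$. This gives \eqref{eq:add}.
\end{proof}

\subsubsection*{Choice of the resolution}

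If $n\le(8\Lambda)^d$, take $\bm\tau=\bm\rho$. Otherwise let $m$ be the least power of two with $n(m)\ge(4\Lambda)^d$, and define $\bm\tau$ by $2^{\tau_t}=\min\{m,2^{\rho_t}\}$. Since $n(1)=1$ we have $m\ge2$, and
\[
|X(\bm\tau)|=n(m)\le2^dn(m/2)<(8\Lambda)^d.
\]
Put $h=1/m$ and $\mu=4\Lambda k^{-1/d}$. From $m^d\ge n(m)$ and the definition of $\Lambda$,
\[
h\le\frac1{4\Lambda},\qquad\mu^2\ge\frac{16\chi}{\epsilon}\ge32,\qquad\Lambda^3\ge\frac{\chi k^{2/d}}{\epsilon^2}.
\]

\subsubsection*{Coreset properties \eqref{a} and \eqref{b}}

Let $\Delta^+=\Delta^-=\chi V$. Property \eqref{a} holds by Lemma~\ref{lem:a}. On each axis the runs either cover intervals of length $h$ or are single points. So Lemma~\ref{lem:uniform} gives $M\le dh^2/8$ and $D\le dh^3/12$. With Lemma~\ref{lem:cost} we obtain
\[
\frac{2\chi M}{Q}\le\frac{35\chi}{4\mu^2}\le\frac{35}{64}\,\epsilon<0.55\,\epsilon
\]
and
\begin{equation}\label{eq:bdry}
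\frac{4\chi D}{Q}\le\frac{35\chi h}{3\mu^2}\le\frac{35\chi k^{2/d}}{192\Lambda^3}\le\frac{35}{192}\,\epsilon^2<(0.43\,\epsilon)^2.
\end{equation}
Hence the right side of \eqref{eq:add} is at most $(1+\epsilon)Q$. This is \eqref{b}, and Theorem~\ref{thm:upper} is proved.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $X(\bm\tau)$ be an $(\epsilon,\delta)$-resolution coreset, and write $h_t=2^{-\tau_t}$. Since $\Delta^-\ge0$, property \eqref{b} implies
\begin{equation}\label{eq:nec}
\cost_\A(X(\bm\tau),S)\le(1+\epsilon)\cost_\A(X,S)\qquad\text{for all }S.
\end{equation}
This is all we use. The cluster weights and matrices must be fixed in advance, but the sites may depend on $\bm\tau$.

\begin{remark}\label{rem:pad}
In constructing instances that violate \eqref{eq:nec} we may let sites coincide. If $k\le n$, we may also use fewer than $k$ clusters.
\end{remark}

\begin{proof}
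Both sides of \eqref{eq:nec} are continuous in $S$, which gives the first claim. For the second, split cluster weights into parts in $\nu\N$ until there are $k$ of them, and let the parts inherit the matrix and the site. Neither optimal cost changes.
\end{proof}

The hypothesis of Theorem~\ref{thm:lower} ensures $k\le n$. The rest of this section deals with the Euclidean case.

\subsubsection*{Instances on a line and their products}

A one-dimensional instance is given by \emph{breakpoints} $0=b_0<\dots<b_r=1$, which define the cluster weights $b_i-b_{i-1}$, and by sites $s_1\le\dots\le s_r$. Let $\phi=s_i$ on $(b_{i-1},b_i)$ and $J=\int_0^1(y-\phi(y))^2dy$. For $h=2^{-\tau}$ let
\[
w_h(y)=\tfrac12h^2\{y/h\}\bigl(1-\{y/h\}\bigr),\qquad H(h)=2\sum_{i=1}^{r-1}(s_{i+1}-s_i)\,w_h(b_i),
\]
where $\{\cdot\}$ is the fractional part. Thus $w_h$ is the function \eqref{eq:w} for intervals of length $h$.

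\begin{lemma}\label{lem:exact}
$\cost(X(\tau),S)=J-h^2/12+H(h)$.
\end{lemma}

\begin{proof}
Let $c(y)$ be the point of $X(\tau)$ nearest to $y$. On a line the order-preserving clustering is optimal, by the usual uncrossing argument. Hence the cost is
\[
\int_0^1(c-\phi)^2\,dy=J+\int_0^1(c^2-y^2)\,dy-2\int_0^1\phi\,(c-y)\,dy.
\]
The first integral on the right is $-h^2/12$. As $c(y)-y=w_h'(y)$ almost everywhere, the last term is $-2\sum_is_i\bigl(w_h(b_i)-w_h(b_{i-1})\bigr)=H(h)$.
\end{proof}

Now take one such instance on each axis $t$, with sites $S_t$, quantities $J_t$ and $H_t$, and breakpoints that are multiples of $\eta_t$. Their \emph{product} has a cluster for each $d$-tuple of clusters. Its weight is the product of their weights, and its site is the tuple of their sites.

\begin{lemma}\label{lem:product}
If the product instance satisfies \eqref{eq:nec}, then
\[
\sum_{t=1}^d\Bigl(H_t(h_t)-\frac{h_t^2}{12}-\epsilon J_t\Bigr)\le0.
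\]
\end{lemma}

\begin{proof}
A clustering of $X(\bm\tau)$ projects to a clustering of each $X(\tau_t)$, and its cost is the sum of the costs of these projections. Conversely, any $d$ one-dimensional clusterings are the projections of their product. So $\cost(X(\bm\tau),S)=\sum_t\cost(X(\tau_t),S_t)$, and likewise for $\bm\rho$. Since $H_t(\eta_t)=0$, Lemma~\ref{lem:exact} gives $\cost(X,S)\le\sum_tJ_t$. Now apply Lemma~\ref{lem:exact} to the left side of \eqref{eq:nec}.
\end{proof}

\subsubsection*{The case $k\ge4^d$}

Let $\ell$ be the largest odd integer with $\ell+1\le k^{1/d}$. Then $\ell\ge3$ and $k^{1/d}<\ell+3\le2\ell$. Let $b$ be the power of two with $1/(2\Lambda)<b\le1/\Lambda$.

Consider an axis, and omit the index $t$. For $i\in[\ell-1]$ let $y_i$ be a multiple of $\eta$ nearest to $i/\ell$. Since $\eta\le1/(8\Lambda)$ and $\Lambda\ge\sqrt2\,\ell$, the number $b$ is a multiple of $\eta$, and $b<1/\ell-\eta/2\le y_1$. We use the breakpoints and sites
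\[
0<b<y_1<\dots<y_{\ell-1}<1,\qquad\quad\frac1{2\ell}-R,\ \frac1{2\ell},\ \frac3{2\ell},\ \dots,\ \frac{2\ell-1}{2\ell},
\]
where $R=(h-b)_+/(2\epsilon)$ and $x_+=\max\{x,0\}$. The product has $(\ell+1)^d\le k$ clusters, and their weights do not depend on $\bm\tau$.

For $R=0$ and $y_i=i/\ell$ we would have $J=1/(12\ell^2)$. Moving the $i$th of these breakpoints to $y_i$ adds $(y_i-i/\ell)^2/\ell$. Moving the first site adds $\int_0^b\bigl(R^2+2R(y-\frac1{2\ell})\bigr)dy\le R^2b$. Hence
\[
J\le\frac1{12\ell^2}+\frac{\eta^2}4+R^2b.
\]
As $\ell$ is odd, multiplication by $2^\tau$ permutes the nonzero residues modulo $\ell$. Therefore
\[
\frac2\ell\sum_{i=1}^{\ell-1}w_h\Bigl(\frac i\ell\Bigr)=\frac{h^2}\ell\sum_{j=1}^{\ell-1}\frac j\ell\Bigl(1-\frac j\ell\Bigr)=\frac{h^2}6\Bigl(1-\frac1{\ell^2}\Bigr)\ge\frac{4h^2}{27}.
\]
The function $w_h$ is $(h/2)$-Lipschitz, and $2w_h(b)\ge b(h-b)_+$. So
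\[
H(h)\ge Rb(h-b)_++\frac{4h^2}{27}-\frac{h\eta}2.
\]
Using $h\eta/2\le h^2/108+27\eta^2/4$ and the value of $R$, we arrive at
\[
H(h)-\frac{h^2}{12}-\epsilon J\ge\frac{h^2}{18}+\frac{b(h-b)_+^2}{4\epsilon}-\Bigl(\frac\epsilon{12\ell^2}+7\eta^2\Bigr).
\]
The bracket is at most $(\frac13+\frac7{64})\epsilon k^{-2/d}<\frac12\epsilon k^{-2/d}$. By Lemma~\ref{lem:product} and convexity, the arithmetic mean $\bar h$ of $h_1,\dots,h_d$ satisfies
\[
\frac{\bar h^2}{18}+\frac{b(\bar h-b)_+^2}{4\epsilon}\le\frac{\epsilon}{2k^{2/d}}.
\]
If $\Lambda=k^{1/d}\epsilon^{-1/2}$, the first summand shows $\bar h\le3/\Lambda$. Otherwise $\Lambda^3=k^{2/d}\epsilon^{-2}$, and the second shows
\[
\bar h\le b+\sqrt{\frac{2}{b\Lambda^3}}\le\frac3\Lambda.
\]
In both cases $|X(\bm\tau)|=\prod_th_t^{-1}\ge\bar h^{-d}\ge(\Lambda/3)^d$.

\subsubsection*{The case $2\le k<4^d$}

Now $\epsilon^{-2/3}\le\Lambda\le4\epsilon^{-2/3}$. Let $b$ be the power of two in $[2d\epsilon^{2/3},4d\epsilon^{2/3})$. It is a multiple of every $\eta_t$. Since $2b\le32d/\Lambda$, it suffices to find weights that force $h:=\max_th_t<2b$. If $b\ge1$, any weights do.

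Otherwise take the two weights $b$ and $1-b$, and suppose that $h\ge2b$. On one axis with $h_t=h$ use the breakpoints $0<b<1$ and the sites $\frac12-R$ and $\frac12$, where $R=(h-b)/(2\epsilon)$. There $H_t(h)=Rb(h-b)$ and $J_t\le\frac1{12}+R^2b$. On each other axis use the single site $\frac12$, so that $H_t=0$ and $J_t=\frac1{12}$. Lemma~\ref{lem:product} gives
\[
\frac{bh^2}{16\epsilon}\le\frac{b(h-b)^2}{4\epsilon}\le\frac{d(h^2+\epsilon)}{12}.
\]
As $d\epsilon\le b/2$, this implies $\frac34bh^2\le\frac12bh^2+d\epsilon^2$. Hence $b^3\le bh^2/4\le d\epsilon^2$, contrary to the choice of $b$. Theorem~\ref{thm:lower} is proved.\qed

\section{Proof of Theorem~\ref{thm:aniso}}\label{sec:aniso}

\subsubsection*{The upper bound}

In passing from \eqref{eq:fine} to \eqref{eq:add} we replaced every matrix by $\chi E$. We now use the fact that clusters with large matrices either have little weight or make $Q$ large.

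Choose $m$, $h$, $\mu$ and $\bm\tau$ as in Section~\ref{sec:general}, with $3d\Lambda^*$ in place of $\Lambda$. Then $|X(\bm\tau)|\le(24d\Lambda^*)^d$ and $\mu\ge12d\,\chi^{\gamma/2}\epsilon^{-1/2}$. Lemma~\ref{lem:cost} and \eqref{eq:bdry} still apply. By Lemma~\ref{lem:a}, property \eqref{a} holds with the offset $\Delta=\sum_t\bar a_tV_t$.

Let $T=\{t:\tau_t<\rho_t\}$. For $t\notin T$ the quantities $v_t$, $V_t$ and $U_t$ vanish. For $t\in T$ each of $v_t^2$, $V_t$ and $2U_t$ is at most $h^2/4$. Moreover, $\norm{v}_A^2\le d\sum_tA_{tt}v_t^2$ and $\nu\sum_xA(x)_{tt}=\bar a_t$. Since $(d+2)/4\le d$, we get from \eqref{eq:fine} and \eqref{eq:bdry}
\begin{equation}\label{eq:refined}
\cost_\A(X(\bm\tau),S)+\Delta\le(1+0.43\,\epsilon)Q+dh^2\sum_{t\in T}\bar a_t.
\end{equation}

\begin{lemma}\label{lem:abar}
For $t\in T$ and $L\ge\sqrt\chi$,
\[
\bar a_t\le\frac{\chi Q}{L^2h^2}+\sqrt\chi\,\Bigl(\frac{3L}\mu\Bigr)^d.
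\]
\end{lemma}

\begin{proof}
The points with $\norm{x-s_{i(x)}}_{A(x)}>Lh$ have total weight at most $Q/(Lh)^2$. Their contribution to $\bar a_t$ is bounded by the first term.

Now fix $i$ and let $a=(A_i)_{tt}$, so that $1\le a\le\chi\le L^2$. The ellipsoid $\norm{x-s_i}_{A_i}\le Lh$ has width at most $2Lh$ in each coordinate, and its chords of direction $u_t$ have length at most $2Lh/\sqrt a$. As $\eta_t\le h$, the points of $X$ in it have weight at most
\[
\Bigl(\eta_t+\frac{2Lh}{\sqrt a}\Bigr)\prod_{t'\ne t}(\eta_{t'}+2Lh)\le\frac{(3L)^d}{\sqrt a\;n(m)}.
\]
Multiply by $a$, sum over $i$, and use $n(m)\ge k\mu^d$.
\end{proof}

Take $L=2d\sqrt{\chi/\epsilon}$. We have $dh^2\le35Q/\mu^2$ by Lemma~\ref{lem:cost}, and
\[
\mu^{d+2}\ge(12d)^{d+2}\chi^{(d+1)/2}\epsilon^{-(d+2)/2}.
\]
Hence, for $t\in T$,
\[
\frac{d^2h^2\bar a_t}{Q}\le\frac\epsilon4+\frac{35d\,(6d)^d\chi^{(d+1)/2}\epsilon^{-d/2}}{\mu^{d+2}}\le\frac\epsilon4+\frac{35\,\epsilon}{144\,d\,2^d}<\frac\epsilon2.
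\]
So the last term of \eqref{eq:refined} is at most $\epsilon Q/2$. This gives \eqref{b} and proves (i).

\subsubsection*{The lower bound}

The instance consists of ordinary cubic grains and thin plates. Let $1/l$ be the largest power of two with $2l^{-d}\le k$. Then $l\le1/2$ and $k^{1/d}/4\le1/l\le k^{1/d}$. Let $\zeta\ge1$ be the largest power of two with $\zeta^{2d+4}\le\chi$ and $l\zeta\le1/2$. Since $\chi^{1/(2d+4)}\le k^{1/d}\le4/l$, we have $\zeta\ge\chi^{1/(2d+4)}/8$. Put
\[
b=l\zeta^{-d-1},\qquad q=l\zeta^{1-d},\qquad r=l\zeta.
\]
These are powers of two, and $\eta_t\le b\le q\le r\le1/2$ for all $t$.

Among the $2^d$ dyadic subcubes of side $1/2$ choose distinct cubes $Z_1,\dots,Z_d$. Tile $Z_t$ by $(2l)^{-d}$ boxes with side $q$ in direction $u_t$ and side $r$ in the other directions. The \emph{plate} of such a box is its lowest layer of thickness $b$ in direction $u_t$. The points of $X$ in a plate form a cluster. Its matrix is $E+(\zeta^{2d+4}-1)u_tu_t^T$, and its site is the componentwise smallest corner of the box. The plates in $Z_t$ have total weight $2^{-d}\zeta^{-2}$.

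The remaining points of $X$ are grouped by the dyadic cubes of side $l$. Each nonempty group is a cluster with matrix $E$ and the center of its cube as site. Altogether there are at most $2l^{-d}\le k$ clusters. They define $\K$, a $\chi$-bounded $\A$, and $S$, and Remark~\ref{rem:pad} applies. Since $\zeta^{2d+4}b^2=r^2$, this clustering shows
\[
\cost_\A(X,S)\le\zeta^{-2}\,dr^2+dl^2=2dl^2.
\]

Now let $X(\bm\tau)$ be a coreset and fix $t$. The $t$th coordinates of the sites of the plates in $Z_t$ are evenly distributed over the multiples of $q$ in $[0,\frac12)$ or in $[\frac12,1)$. If $h_t\le q$, each of these multiples has distance $h_t/2$ from $X(\tau_t)$. If $h_t>q$, they fall into pairs $y$, $y+h_t/2$, whose distances from $X(\tau_t)$ add up to $h_t/2$. In either case the mean squared distance is at least $h_t^2/16$. Each plate cluster must receive its prescribed weight, so
\[
\cost_\A(X(\bm\tau),S)\ge2^{-d}\zeta^{-2}\cdot\zeta^{2d+4}\cdot\frac{h_t^2}{16}.
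\]
By \eqref{eq:nec} the right side is at most $3dl^2$. Thus $1/h_t=\Omega(\zeta^{d+1}/l)=\Omega(k^{1/d}\chi^{\gamma/2})$ for every $t$. This proves (ii).\qed

\section{Proof of Theorem~\ref{thm:graded}}\label{sec:graded}

The second term of $\Lambda$ arose from the bound $D\le h^3/12$ in Lemma~\ref{lem:uniform}. We gain a further factor $h$ by cutting at the Chebyshev points, whose connection with the weight $y(1-y)$ is classical in approximation theory. For $m\in\N$, let the runs on an axis be the nonempty sets
\[
X(\rho)\cap\Bigl[\sin^2\frac{(j-1)\pi}{2m},\ \sin^2\frac{j\pi}{2m}\Bigr)\qquad(j\in[m]).
\]

\begin{lemma}\label{lem:cheb}
For these runs and $h=1/m$, the function $W(y)=5h^2y(1-y)$ is a majorant with $M\le5h^2/6$ and $D\le25h^4/3$.
\end{lemma}

\begin{proof}
Let $y$ be a node with $w(y)>0$. It lies between the first point $z^-$ and the last point $z^+$ of some run, at distance at least $\eta/2$ from both. This run is contained in an interval $[\sin^2\varphi,\sin^2\psi]$ with $\psi-\varphi=\pi h/2$. Hence
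\[
w(y)=\tfrac12\bigl(y-z^-+\tfrac\eta2\bigr)\bigl(z^+-y+\tfrac\eta2\bigr)\le2(y-\sin^2\varphi)(\sin^2\psi-y).
\]
Comparing coefficients of $y$ verifies the identity
\[
\sin^2(\psi-\varphi)\,y(1-y)-(y-\sin^2\varphi)(\sin^2\psi-y)=\bigl(y\cos(\psi-\varphi)-\sin\varphi\sin\psi\bigr)^2.
\]
So $w(y)\le\frac12\pi^2h^2y(1-y)\le W(y)$. As $W$ is concave, its trapezoidal sum $M$ is at most $\int_0^1W=5h^2/6$. Finally, $\int_0^1(W')^2=25h^4/3$.
\end{proof}

Let $\mu=10\sqrt{\chi/\epsilon}$. If $n\le k\mu^d$, take $\tX=X$. Otherwise let $m$ be the least integer with $n(m)\ge k\mu^d$, and use the runs above on every axis. Then $m\ge\mu>14$, and
\[
|\tX|\le n(m)\le\Bigl(\frac m{m-1}\Bigr)^dn(m-1)\le11^dk(\chi/\epsilon)^{d/2}.
\]
With both offsets equal to $\chi V$, property \eqref{a} holds by Lemma~\ref{lem:a}. Summing the bounds of Lemma~\ref{lem:cheb} over the axes, and using Lemma~\ref{lem:cost} and $h\le1/\mu$, we find
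\[
\frac{2\chi M}Q\le\frac{175\chi}{3\mu^2}<0.59\,\epsilon,\qquad
\frac{4\chi D}Q\le\frac{3500\chi}{3\mu^4}<(0.35\,\epsilon)^2.
\]
Property \eqref{b} now follows from \eqref{eq:add}.\qed

\section{Final remarks}\label{sec:final}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question of \cite{FGK} about the factor $k^d$. In the Euclidean case with $k\ge4^d$ they leave a gap of a factor $24$ per axis, independent of the dimension. They also show that the exponent $2d/3$ of $1/\epsilon$ in Proposition~\ref{prop:old} is correct for uniform grids and fixed $k$, whereas Theorem~\ref{thm:graded} shows that nonuniform grids do better.

Our lower bounds concern resolution coresets only. We do not claim that the bound of Theorem~\ref{thm:graded} is optimal, nor that grids are optimal among unrestricted coresets. In the anisotropic case we have matching bounds in $(k,\epsilon)$ for fixed $\chi$, and in $(k,\chi)$ for fixed $\epsilon$ and $\chi\le k^{2+4/d}$. Whether Theorem~\ref{thm:aniso}(i) is sharp in all three parameters at once in this range is open. The question of \cite{FGK} about arbitrary voxel weights also remains, since our summation by parts and Lemma~\ref{lem:cost} rely on the weights being equal.

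\end{document}
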